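# On Newton's Method for Degenerate Singular Value Optimization Problems

Claude

*Autonomous unpublished manuscript*

Let $g$ be a smooth function of the ordered singular values of a smooth matrix valued function, such as the sum of the $\kappa$ largest singular values or the condition number. Suppose that the data have Lipschitz derivatives of order $q\ge2$, and that $g$ grows at least like the $q$th power of the distance from a local minimizer. We show that the minimizer is a nonsingular zero of a system of equations which, given a suitable tolerance, can be built at any nearby point with polynomial work for fixed $q$. Newton's method therefore converges Q-quadratically without convexity, transversality, strict complementarity or a multiplier estimate. For analytic data and large enough $q$, it converges Q-quadratically to a local minimizer from near any local minimizer, isolated or not. Using only Lipschitz second derivatives, we also accelerate any descent method with sufficient decrease and local linear contraction to any order below $3/2$, whatever the shape of the solution set. For sums of the largest singular values this gives a globally convergent method.

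*Keywords:* singular value, Newton's method, degeneracy, quadratic growth, deflation.

## 1. Introduction

We study the minimization of

$$g(x)=h\big(x,\sigma(A(x))\big),\qquad x\in\mathbb R^s, \tag{1.1}$$

where $A(x)\in\mathbb R^{m\times n}$, the vector $\sigma$ lists the singular values in decreasing order, and $A$ and $h$ are smooth. Examples are the sum $f_\kappa=\sigma_1+\dots+\sigma_\kappa$, any single singular value or its negative, and the condition number of a matrix of full rank. Eigenvalues of symmetric matrices, and finite minimax problems, are included locally by adding a multiple of the identity.

Qi and Womersley [21] described the generalized gradients of the extreme singular values. Their motive was to prepare the way for algorithms with better than linear convergence at minimizers where singular values coalesce. We ask how much regularity such algorithms need.

The Newton methods for eigenvalue optimization in [18], [19], [20] and [22] are analysed under transversality, strict complementarity and a second order condition. For linear semidefinite programs, Chan and Sun [6] dispense with strict complementarity but assume nondegeneracy. The recent methods of Feng, Ding and Li [11] and of Bao, Ding, Feng and Li [3] for nonlinear semidefinite programs need less, but still use a form of the strict Robinson constraint qualification together with a second order condition.

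More is known for ordinary nonlinear programs. Izmailov and Solodov [14] and Wright [24] need no constraint qualification, provided a single multiplier gives positive curvature in all critical directions and an estimate of such a multiplier is available. Quadratic growth does not guarantee that such a multiplier exists. Under quadratic growth and the Mangasarian–Fromovitz condition, Anitescu [2] obtains order $3/2$ by solving nonconvex quadratically constrained subproblems.

In Sections 2 and 3 we construct a smooth system of equations from the singular value decomposition and derivatives up to order $q$. In Section 4 we show that, for a suitable tolerance and a nearby starting point, Newton's method on this system converges Q-quadratically whenever $g$ has growth of order $q$. Thus quadratic growth and Lipschitz second derivatives suffice. For analytic data no growth condition is needed, provided $q$ is large enough.

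Section 5 treats finitely smooth data and nonisolated minimizers. The solution set need not be a manifold, and the multiplicities may vary along it. We show that sufficient decrease and linear contraction of an underlying descent method are enough to obtain superlinear convergence, with the tolerance chosen automatically. Section 6 applies this to $f_\kappa$. Section 7 shows that, unless NP = RP, the constants of a polynomial time superlinear step cannot be controlled by the growth constant and derivative bounds alone.

Appending derivatives to a singular system is known as deflation; see [12], [16] and [17]. It goes back to the Jacobian extensions of Boardman [4], and our argument for analytic data follows the idea of the isosingular sets of Hauenstein and Wampler [13]. Rank identification was used in optimization in [14], and identification by a fractional power of a residual in [10]. The new points, as far as we know, are the link between the depth of deflation and the growth of the nonsmooth objective, the resulting convergence theorem for (1.1), and the acceleration theorem. All results concern exact arithmetic, with the singular value decomposition as a basic operation.

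We take $m\ge n$ and write $\|\cdot\|$ for the Euclidean and Frobenius norms. Throughout, $q\ge2$ is an integer, $x^*$ is a local minimizer of $g$, and $g^*=g(x^*)$. We assume that the data are $C^{q,1}$, that is, $A$ and $h$ have Lipschitz $q$th derivatives near $x^*$ and $(x^*,\sigma(A(x^*)))$ respectively. In particular $g$ is Lipschitz near $x^*$. We say that $g$ has *growth of order $q$* at $x^*$ if, for some $\alpha>0$,

$$g(x)\ge g^*+\alpha\|x-x^*\|^q\quad\text{for all } x \text{ near } x^*. \tag{1.2}$$

The letter $K$ denotes constants which may depend on the problem, on $x^*$ and on fixed parameters such as $q$, but not on the current point. For a matrix $J$ of full row rank, $J^+=J^T(JJ^T)^{-1}$. If $J$ has no rows, products with $J^+$ are zero.

## 2. Smooth equations for multiple singular values

Put $\sigma_{n+1}=0$, and call $\sigma_i-\sigma_{i+1}$ the $i$th *gap*. For $I\subseteq\{1,\dots,n\}$, let $\Omega_I$ be the open set of matrices whose gaps with index in $I$ are positive. Cut the list $1,\dots,n+1$ after each $i\in I$, and call the pieces *clusters*. The piece containing $n+1$ is the *null cluster*.

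For $i\le n$, let $\bar\sigma_i=0$ if $i$ is in the null cluster. Otherwise let $\bar\sigma_i$ be the mean of the singular values in the cluster of $i$. If $Z\in\Omega_I$ has the singular value decomposition $Z=\sum_i\sigma_iu_iv_i^T$, define

$$C_I(Z)=\sum_{i=1}^n(\sigma_i-\bar\sigma_i)u_iv_i^T .$$

**Proposition 2.1.** *The maps $\bar\sigma$ and $C_I$ are well defined and analytic on $\Omega_I$, and $\|C_I(Z)\|=\|\sigma(Z)-\bar\sigma(Z)\|$.*

**Proof.** The eigenvalues of

$$M(Z)=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}$$

are $\pm\sigma_1,\dots,\pm\sigma_n$ and $m-n$ zeros. For a cluster $J$ other than the null cluster, the eigenvalues $\sigma_i$, $i\in J$, are positive and separated from the rest of the spectrum. Their spectral projector $P_J$ is a contour integral of the resolvent, so it is analytic in $Z$ [15, Chapter II].

The mean of these eigenvalues is $\operatorname{tr}(MP_J)/|J|$, and the upper right block of $2P_J$ is $\sum_{i\in J}u_iv_i^T$. Hence $\bar\sigma$ and $C_I(Z)=Z-\sum_i\bar\sigma_iu_iv_i^T$ are well defined and analytic. The norm identity holds because the matrices $u_iv_i^T$ are orthonormal. □

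Given $I$, we write

$$C(x)=C_I(A(x)),\qquad \varphi(x)=h\big(x,\bar\sigma(A(x))\big). \tag{2.1}$$

**Proposition 2.2.** *Let $I$ index the positive gaps of $A(x^*)$. Then $C$ and $\varphi$ are $C^{q,1}$ near $x^*$, $C(x^*)=0$, and*

$$|g(x)-\varphi(x)|\le K\|C(x)\|\quad\text{near } x^*. \tag{2.2}$$

*Moreover $\varphi'(x^*)$ vanishes on the kernel of $C'(x^*)$.*

**Proof.** At $A(x^*)$ we have $\bar\sigma=\sigma$, so the first assertions follow from Proposition 2.1 and the Lipschitz continuity of $h$. If $C'(x^*)v=0$, then (2.2) gives

$$g(x^*+tv)=g^*+t\varphi'(x^*)v+O(t^2)$$

for $t$ of either sign. As $x^*$ is a local minimizer, $\varphi'(x^*)v=0$. □

## 3. A regular system

The equations $C=0$ may be singular at $x^*$. We keep a maximal independent set of them, differentiate all the equations and the objective along its level sets, and repeat.

**Construction 3.1.** The input is a point $x$, a tolerance $\tau\ge0$ and a depth $q$. Let $I$ index the gaps of $A(x)$ which exceed $\tau$, and define $C$ and $\varphi$ by (2.1). Put $F_1=C$, and let $G$ be an empty list of scalar functions. For $l=1,\dots,q$ do the following.

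(i) While some component of $F_l$ has a gradient at $x$ whose distance from the span of the gradients at $x$ of the members of $G$ exceeds $\tau$, append one such component to $G$. Call the resulting list $G_l$.

(ii) If $l<q$, let $\Pi_l(y)$ be the orthogonal projector onto $\ker G_l'(y)$, and put

$$F_{l+1}=\big(F_l,\ F_l'\,\Pi_l,\ \varphi'\,\Pi_l\big),$$

regarded as a vector valued function of $y$.

The output is $G=G_q$.

The lists $G_l$ are nested. Their gradients at $x$ are independent, so they have at most $s$ members. Each step (ii) uses one derivative, so $F_l$ is $C^{q+1-l,1}$ and $G$ is $C^{1,1}$.

For fixed $q$ the work is polynomial. The map $F_l$ has fewer than $(mn+1)(s+1)^{l-1}$ components. The Taylor coefficients of the projectors $P_J$ are obtained by expanding the resolvent in an eigenbasis of $M$ and taking residues. Everything else is arithmetic with power series truncated at degree $q$. Thus constructing $G$, or evaluating $G$ and $G'$ at a point, requires the derivatives of the data up to order $q$ at that point, one singular value decomposition, and a number of arithmetic operations polynomial in $m$ and $s$.

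We call $G_1,\dots,G_q$ an *exact chain* if it can result from Construction 3.1 with $x=x^*$ and $\tau=0$. There are finitely many exact chains of each depth.

**Theorem 3.2.** *For an exact chain, $G(x^*)=0$ and $G'(x^*)$ has full row rank. On the manifold $W=\{w:G(w)=0\}$,*

$$\|C(w)\|+|\varphi(w)-g^*|+|g(w)-g^*|\le K\|w-x^*\|^{q+1}\quad\text{near } x^*. \tag{3.1}$$

**Proof.** By step (i), the rows of $G_l'(x^*)$ form a basis of the row space of $F_l'(x^*)$. Hence $F_l'(x^*)\Pi_l(x^*)=0$. Since $F_l$ contains $C$, the range of $\Pi_l(x^*)$ lies in $\ker C'(x^*)$, and Proposition 2.2 gives $\varphi'(x^*)\Pi_l(x^*)=0$. Starting from $C(x^*)=0$, we conclude that $F_l(x^*)=0$ for every $l$. In particular $G(x^*)=0$.

If $W$ has dimension zero there is nothing more to prove. Otherwise, parametrize $W$ near $x^*$ by a $C^1$ immersion $w(u)$ of a small ball, with $w(0)=x^*$. Then $\|u\|$ and $\|w(u)-x^*\|$ are comparable. We claim that

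$$F_l(w(u))=O(\|u\|^{q+2-l}),\qquad l=q,q-1,\dots,1. \tag{3.2}$$

Since $G(w(u))=0$, we have $G'(x^*)(w(u)-x^*)=O(\|u\|^2)$. The rows of $F_q'(x^*)$ are combinations of those of $G'(x^*)$, and $F_q$ is $C^{1,1}$. This gives (3.2) for $l=q$.

Let $l<q$. Since $G_l$ is part of $G$, it vanishes on $W$. Therefore $\Pi_l(w(u))w'(u)=w'(u)$, and

$$(F_l\circ w)'=(F_l'\Pi_l)(w)\,w',\qquad (\varphi\circ w)'=(\varphi'\Pi_l)(w)\,w'. \tag{3.3}$$

Both right hand sides are bounded by $K\|F_{l+1}(w)\|$. Integrating the first identity along the segment from $0$ to $u$ derives (3.2) for $l$ from (3.2) for $l+1$. This proves the claim.

The case $l=1$ of (3.2) is the bound on $C$. The second identity in (3.3), with $l=1$, gives $(\varphi\circ w)'=O(\|u\|^q)$, and so the bound on $\varphi$. The bound on $g$ follows from (2.2). □

**Corollary 3.3.**

(a) *If $g$ has growth of order $q$ at $x^*$, then $G'(x^*)$ is square and nonsingular for every exact chain of depth $q$.*

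(b) *If the data are analytic, there is $q_0$ such that, for every exact chain of depth $q\ge q_0$, we have $g=g^*$ on $W$ near $x^*$.*

**Proof.** (a) By (1.2) and (3.1), $\alpha\|w-x^*\|^q\le K\|w-x^*\|^{q+1}$ on $W$ near $x^*$. So $x^*$ is isolated in $W$, and $W$ has dimension zero.

(b) Call an exact chain *terminal* if $g=g^*$ on its manifold near $x^*$. Extending a chain can only shrink the manifold, so extensions of terminal chains are terminal. The chains which are not terminal therefore form a finitely branching tree. By König's lemma, it suffices to show that this tree has no infinite branch.

Along an infinite branch the lists $G_l$ are eventually constant, since they are nested and have at most $s$ members. Then (3.1) holds for all large $q$ on the same analytic manifold $W$. The analytic functions $C$ and $\varphi-g^*$, restricted to $W$, vanish to infinite order at $x^*$, and hence vanish near $x^*$. By (2.2) the branch contains a terminal chain, a contradiction. □

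An exact chain can be found without knowing $x^*$.

**Proposition 3.4.** *For each $q$ there are $K_0,\tau_0>0$ such that Construction 3.1 produces an exact chain whenever*

$$K_0\|x-x^*\|<\tau\le\tau_0. \tag{3.4}$$

**Proof.** Consider all possible runs of the construction with input $x^*$ and tolerance $0$. Together they test finitely many quantities, namely gaps and distances of gradients from spans of independent gradients. Each quantity is a Lipschitz function of the point near $x^*$.

Let $2\tau_0$ be the smallest positive value that any of them takes at $x^*$, with $\tau_0=1$ if there is none. Let $K_0$ be a common Lipschitz constant, so large that (3.4) keeps $x$ in the neighbourhood concerned.

Under (3.4), a quantity which vanishes at $x^*$ is less than $\tau$ at $x$. One which is positive at $x^*$ exceeds $2\tau_0-\tau\ge\tau$ at $x$. By induction on the decisions made, a run with input $(x,\tau)$ is also a possible run with input $(x^*,0)$. □

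## 4. Quadratic convergence

Having constructed $G$ at $x$, we keep it fixed and apply Newton's method:

$$y_0=x,\qquad y_{i+1}=y_i-G'(y_i)^+G(y_i). \tag{4.1}$$

We recall its standard properties.

**Lemma 4.1.** *Let $G$ be $C^{1,1}$, with $G(x^*)=0$ and $G'(x^*)$ of full row rank. For $x$ near $x^*$, the iterates (4.1) converge to a zero $\bar y$ of $G$. The step lengths $\rho_i=\|y_{i+1}-y_i\|$ satisfy*

$$\rho_0\le K\|G(x)\|,\qquad \rho_{i+1}\le K\rho_i^2,\qquad \tfrac12\rho_i\le\|y_i-\bar y\|\le2\rho_i.$$

**Proof.** Near $x^*$ the matrix $G'(y)^+$ is a bounded right inverse of $G'(y)$. So $\rho_i\le K\|G(y_i)\|$, and

$$G(y_{i+1})=G(y_{i+1})-G(y_i)-G'(y_i)(y_{i+1}-y_i)=O(\rho_i^2).$$

For $x$ close enough to $x^*$, induction shows that $\rho_{i+1}\le\rho_i/4$ and that the iterates stay near $x^*$. The conclusions follow by summing the steps. □

**Theorem 4.2.** *Let $x^*$ be a local minimizer of (1.1). Suppose that either*

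(a) *the data are $C^{q,1}$ and $g$ has growth of order $q$ at $x^*$, or*

(b) *the data are analytic and $q\ge q_0$, with $q_0$ as in Corollary 3.3.*

*Then there are $K_0,\tau_0>0$ such that, whenever (3.4) holds, Construction 3.1 followed by (4.1) converges Q-quadratically. In case* (a) *the limit is $x^*$. In case* (b) *it is a local minimizer $\bar y$ with $g(\bar y)=g^*$ and $\|\bar y-x^*\|\le K\|x-x^*\|$.*

**Proof.** By Proposition 3.4, $G$ comes from one of finitely many exact chains. By Theorem 3.2, Lemma 4.1 applies to all of them once $K_0$ is large enough. The iterates thus converge Q-quadratically to a point $\bar y\in W$ with $\|\bar y-x^*\|\le K\|x-x^*\|$.

In case (a), Corollary 3.3 gives $\bar y=x^*$. In case (b) it gives $g(\bar y)=g^*$. Since $\bar y$ lies in an open set on which $g\ge g^*$, it is a local minimizer. □

Without growth or analyticity, the zeros of $G$ need not be minimizers. They are still good enough for one step. Define the *trial point* $y(x,\tau)$ to be the point $y_q$ given by

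$$y_0=x,\qquad y_{i+1}=y_i-G'(x)^+G(y_i),\qquad i=0,\dots,q-1.$$

**Proposition 4.3.** *Let $x^*$ be any local minimizer, with $C^{q,1}$ data. There are $K_0,\tau_0>0$ such that, under (3.4), the point $y=y(x,\tau)$ satisfies*

$$\|y-x\|\le Ke,\qquad 0\le g(y)-g^*\le Ke^{q+1},\qquad\text{where } e=\|x-x^*\|.$$

*If $g$ has growth of order $q$ at $x^*$, then also $\|y-x^*\|\le Ke^{q+1}$.*

**Proof.** Again the chain is exact. We have $\|y_{i+1}-y_i\|\le K\|G(y_i)\|$. While the iterates are within $Ke$ of $x$,

$$\|G(y_{i+1})\|=\|G(y_{i+1})-G(y_i)-G'(x)(y_{i+1}-y_i)\|\le Ke\,\|G(y_i)\|.$$

Since $\|G(x)\|\le Ke$, induction gives $\|y-x\|\le Ke$ and $\|G(y)\|\le Ke^{q+1}$. By Lemma 4.1 there is $w\in W$ with $\|y-w\|\le Ke^{q+1}$. Then $\|w-x^*\|\le Ke$, and the bound on $g(y)$ follows from (3.1) and the Lipschitz continuity of $g$. Under growth of order $q$ we have $w=x^*$. □

**Remark 4.4.** Let $g=\sigma_1\circ A$, where

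$$A(x)=\begin{bmatrix}1+x_1^2-x_2^2&x_1x_2\\x_1x_2&1-x_1^2+x_2^2\end{bmatrix}.$$

Then $g(x)=1+(x_1^4-x_1^2x_2^2+x_2^4)^{1/2}\ge1+\|x\|^2/2$. Since $A'(0)=0$, transversality fails, and every positive semidefinite $Y$ of trace one is a multiplier. Each Lagrangian $\langle Y,A(x)\rangle$ is harmonic, so none has a positive definite Hessian. Nevertheless Theorem 4.2 applies with $q=2$. Here $G_1$ is empty and $G_2$ consists of two independent linear functions.

The scalar example $A(x)=1+x^q$, with $q$ even, shows that the depth in Theorem 4.2(a) cannot be reduced.

## 5. From linear to superlinear convergence

Let $T$ be one step of a descent method, and let $D(x)=g(x)-g(T(x))\ge0$. We say that $T$ is *linearly contracting at $x^*$* if there are $K$, $\theta\in(0,1)$ and a neighbourhood $N$ of $x^*$ on which

$$\|T(x)-x\|^2\le KD(x),\qquad 0\le g(T(x))-g^*\le\theta\,(g(x)-g^*). \tag{5.1}$$

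These are the usual sufficient decrease and linear rate conditions. They imply

$$(1-\theta)(g(x)-g^*)\le D(x)\le g(x)-g^*\quad\text{on } N. \tag{5.2}$$

When minimizers are not isolated, the constants of Proposition 4.3 need not be uniform over the solution set. We therefore cannot compare each iterate with its nearest minimizer, and must compare it with the limit of the iteration. That limit depends on the steps still to be taken. The following algorithm controls those steps by using two different bounds on the step length.

**Algorithm 5.1.** Fix $\gamma$ with $1<\gamma<(q+1)/2$, and numbers $a,a'$ with

$$\frac{\gamma}{q+1}<a<a'<\frac12 .$$

Choose $x_0$ and put $\beta_0=a'$. At iteration $k$, let $D_k=D(x_k)$, and stop if $D_k=0$. Otherwise compute the trial point $\hat x_k=y(x_k,D_k^{a/2})$. The iteration is a *success* if $\hat x_k$ is defined and

$$\|\hat x_k-x_k\|\le D_k^{\beta_k},\qquad g(\hat x_k)\le g(x_k)-\tfrac12D_k,\qquad D(\hat x_k)\le D_k^{\gamma}. \tag{5.3}$$

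After a success put $x_{k+1}=\hat x_k$ and $\beta_{k+1}=a$. Otherwise put $x_{k+1}=T(x_k)$ and $\beta_{k+1}=a'$.

**Theorem 5.2.** *Suppose that Algorithm 5.1 generates an infinite sequence which accumulates at a local minimizer $x^*$. Suppose that the data are $C^{q,1}$ and that $T$ is linearly contracting at $x^*$. Then $x_k\to x^*$, and all but finitely many iterations are successes. With $\delta_k=g(x_k)-g^*$,*

$$\delta_{k+1}\le\delta_k^{\gamma},\qquad \|x_k-x^*\|\le K\delta_k^{a}\qquad\text{for all large } k.$$

*If in addition $g$ has growth of order $q$ at $x^*$, then $\|x_{k+1}-x^*\|\le K\|x_k-x^*\|^{q+1}$ for all large $k$.*

**Proof.** Write $e_k=\|x_k-x^*\|$. Each iteration lowers $g$ by at least $D_k/2$, so $\delta_k$ decreases to $0$. If $x_k\in N$ and $\delta_k<1$, then (5.1)–(5.3) give

$$\delta_{k+1}\le\tfrac{1+\theta}{2}\,\delta_k,\qquad \|x_{k+1}-x_k\|\le K\delta_k^a. \tag{5.4}$$

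Take an index $k$ for which both $e_k$ and $\delta_k$ are small. Summing the geometric series in (5.4) shows that the later iterates stay in $N$ and converge. Their limit is $x^*$, and

$$e_k\le K\delta_k^a\quad\text{for all large } k. \tag{5.5}$$

By (5.2) and (5.5), the tolerance $\tau_k=D_k^{a/2}$ satisfies $\tau_k\to0$ and $e_k/\tau_k\to0$. So Proposition 4.3 applies for large $k$, and

$$\|\hat x_k-x_k\|\le Ke_k,\qquad 0\le g(\hat x_k)-g^*\le K\delta_k^{a(q+1)}=o(\delta_k^\gamma). \tag{5.6}$$

By (5.2), applied at $x_k$ and at $\hat x_k$, the second and third tests in (5.3) hold for all large $k$. Only the first test remains.

There are infinitely many successes. Otherwise all late steps would be steps of $T$, of length at most $K\delta_k^{1/2}$. Summing them would give $e_k\le K\delta_k^{1/2}=o(D_k^{a'})$, and by (5.6) the first test would eventually hold.

Now suppose that $k$ is large, that iteration $k-1$ is a success, and that iteration $k$ is not. Let $l>k$ be the next success. Then $\beta_k=a$ and $\beta_l=a'$. For $k\le j<l$, step $j$ has length at most $K\delta_j^{1/2}$, and step $l$ has length at most $\delta_l^{a'}$. By (5.4),

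$$\|x_{l+1}-x_k\|\le K\delta_k^{a'}.$$

Also $\delta_{l+1}\le\delta_l^\gamma\le\delta_k^\gamma$ by (5.6), so (5.5) gives $e_{l+1}\le K\delta_k^{\gamma a}$. Hence

$$\|\hat x_k-x_k\|\le Ke_k\le K\big(\delta_k^{a'}+\delta_k^{\gamma a}\big),$$

with $K$ independent of $k$ and $l$. Both exponents exceed $a$, so for large $k$ the right hand side is less than $D_k^a$. Iteration $k$ is then a success, a contradiction.

Thus every late iteration is a success. The stated rates follow from (5.5), (5.6) and Proposition 4.3. □

With $q=2$ the iterates converge with R-order at least $\gamma$, for any chosen $\gamma<3/2$. With $q=4$ one may take $\gamma=2$.

## 6. The sum of the largest singular values

In this section $g=f_\kappa\circ A$, where $A$ is $C^{q,1}$ near every point of $\mathbb R^s$. The function $f_\kappa$ is convex, and the Clarke subdifferential of $g$ is $\partial g(x)=A'(x)^*\partial f_\kappa(A(x))$; see [8] and [21]. A point is *stationary* if $0\in\partial g(x)$.

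We use the familiar prox-linear step; see [9]. Let

$$\mu_x(d)=f_\kappa\big(A(x)+A'(x)d\big),$$

let $d(x)$ minimize $\mu_x(d)+\|d\|^2/2$, and put $\Delta(x)=g(x)-\mu_x(d(x))$. By strong convexity $d(x)$ is continuous, and it vanishes exactly at stationary points. Since $-d(x)\in\partial\mu_x(d(x))$, we have $\Delta(x)\ge\|d(x)\|^2$.

Define $T(x)=x+td(x)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$g(x+td(x))\le g(x)-\tfrac12t\Delta(x).$$

On bounded sets, convexity of $\mu_x$ gives $g(x+td(x))\le g(x)-t\Delta(x)+Kt^2\|d(x)\|^2$. So $t$ is bounded below there, and

$$\|d(x)\|^2\le\Delta(x)\le KD(x),\qquad \|T(x)-x\|^2\le2D(x). \tag{6.1}$$

Let $S=\{x:g(x)=g^*\}$. The standard *error bound* at $x^*$ is

$$\operatorname{dist}(x,S)\le K\|d(x)\|\quad\text{near } x^*. \tag{6.2}$$

The next proposition is of a known type; compare [9] for (a), and [1] and [7] for (b). We include a direct proof.

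**Proposition 6.1.**

(a) *If (6.2) holds at the local minimizer $x^*$, then $T$ is linearly contracting at $x^*$.*

(b) *Growth of order 2 at $x^*$ implies (6.2).*

**Proof.** (a) Since $d(x^*)=0$, we have $T(x)\to x^*$ as $x\to x^*$. So $g(T(x))\ge g^*$ near $x^*$. Let $z$ be a nearest point of $S$ to $x$. Then

$$g(x)-\Delta(x)\le\mu_x(z-x)+\tfrac12\|z-x\|^2\le g^*+K\|z-x\|^2 .$$

By (6.1) and (6.2), $g(x)-g^*\le KD(x)$. This gives (5.1).

(b) We first reduce $f_\kappa$ locally to a sublinear function, as in [5]. Note that $f_\kappa(Z)$ is the sum of the $\kappa$ largest eigenvalues of $M(Z)$. Let $Z^*=A(x^*)$ and $\lambda=\sigma_\kappa(Z^*)$, and let $r$ eigenvalues of $M(Z^*)$ exceed $\lambda$.

For $Z$ near $Z^*$, choose an analytic orthonormal basis $E(Z)$ of the invariant subspace for the eigenvalues near $\lambda$. Put $R(Z)=E(Z)^TM(Z)E(Z)-\lambda\,\mathrm{Id}$, so that $R(Z^*)=0$. Let $\chi(Z)$ be $(\kappa-r)\lambda$ plus the sum of the $r$ largest eigenvalues of $M(Z)$. Both $R$ and $\chi$ are analytic, and Ky Fan's maximum principle gives

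$$f_\kappa(Z)=\max_Y f^Y(Z),\qquad f^Y(Z)=\chi(Z)+\langle Y,R(Z)\rangle .$$

The maximum is over symmetric $Y$ with $0\preceq Y\preceq\mathrm{Id}$ and $\operatorname{tr}Y=\kappa-r$. Every $f^Y$ agrees with $f_\kappa$ at $Z^*$.

If (6.2) fails, there are $x_k\to x^*$ with $t_k=\|x_k-x^*\|>0$ and $d_k=d(x_k)=o(t_k)$. We may assume that $(x_k-x^*)/t_k\to v$. Put $Z_k=A(x_k)+A'(x_k)d_k$. The optimality of $d_k$ and the chain rule give $Y_k$ with

$$f^{Y_k}(Z_k)=f_\kappa(Z_k),\qquad A'(x_k)^*\nabla f^{Y_k}(Z_k)=-d_k .$$

Let $\ell_k=f^{Y_k}\circ A$ and $z_k=x_k+d_k$. Since $A(z_k)=Z_k+O(\|d_k\|^2)$,

$$\ell_k(z_k)=g(z_k)+o(t_k^2),\qquad \nabla\ell_k(z_k)=o(t_k).$$

The functions $\ell_k$ are uniformly $C^{2,1}$, so $\nabla\ell_k(x^*)=O(t_k)$. The trapezoidal rule on the segment from $x^*$ to $z_k$ now gives

$$g(z_k)-g^*=\tfrac12t_k\langle\nabla\ell_k(x^*),v\rangle+o(t_k^2). \tag{6.3}$$

The right hand side is $O(t_k^2)$. As $g$ is Lipschitz and directionally differentiable, it follows that $g'(x^*;v)=0$. But $\ell_k\le g$ near $x^*$, with equality at $x^*$, so $\langle\nabla\ell_k(x^*),v\rangle\le0$. Then (6.3) gives $g(z_k)-g^*\le o(t_k^2)$, which contradicts quadratic growth. □

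**Theorem 6.2.** *Let $A$ have locally Lipschitz second derivatives. Apply Algorithm 5.1 to $g=f_\kappa\circ A$, with $q=2$ and the step $T$ above, from any starting point. If it stops, it does so at a stationary point. Otherwise the following hold.*

(a) *Every accumulation point is stationary.*

(b) *If an accumulation point $x^*$ is a local minimizer satisfying (6.2), then $x_k\to x^*$ with R-order at least $\gamma$.*

(c) *If $g$ has growth of order 2 at an accumulation point $x^*$, then $x_k\to x^*$ and $\|x_{k+1}-x^*\|\le K\|x_k-x^*\|^3$ for all large $k$.*

**Proof.** By (6.1), $D(x)=0$ implies $d(x)=0$. If there is an accumulation point, the decreasing sequence $g(x_k)$ converges, so $D_k\to0$. Then (6.1) and the continuity of $d$ give (a). Parts (b) and (c) follow from Proposition 6.1 and Theorem 5.2. □

The exponent 3 arises because each trial point uses two Newton corrections. Apart from linear algebra and line searches, an iteration solves at most two strongly convex subproblems.

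For analytic data one can also avoid knowing the depth and tolerance in Theorem 4.2(b), although the device is mainly of theoretical interest. Let $z_{j+1}=T(z_j)$. Let $(\tau_j,q_j)$ run through the pairs $(2^{-\nu},q)$, with integers $\nu\ge1$ and $q\ge2$, taking each infinitely often. At stage $j$, apply Construction 3.1 at $z_j$ with these parameters and run (4.1). Pass to stage $j+1$ as soon as a step is undefined or

$$\max\big\{\|y_{i+1}-y_i\|,\ D(y_i),\ g(y_i)-g(z_j)\big\}>2^{-2^i}. \tag{6.4}$$

**Corollary 6.3.** *Let $A$ be analytic, and suppose that $z_j$ converges to a local minimizer $x^*$. Then some stage $j$ never ends. Its iterates converge R-quadratically to a stationary point with value at most $g(z_j)$.*

**Proof.** Fix a pair $(\tau,q)$ with $q\ge q_0$ and $\tau\le\tau_0$, as in Theorem 4.2(b). Consider a large $j$ which uses this pair, and let $\bar y$ be the limit of the Newton iterates. Both $D(y_i)$ and $g(y_i)-g(z_j)$ are at most

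$$g(y_i)-g^*\le K\|y_i-\bar y\|.$$

By Lemma 4.1, the left hand side of (6.4) is at most $(K\|z_j-x^*\|)^{2^i}$. So for $j$ large enough, this stage would never end. Hence it, or an earlier stage, is the last.

In the last stage the step lengths are at most $2^{-2^i}$, so the iterates converge R-quadratically. The limit is stationary by (6.1), and its value is at most $g(z_j)$ because (6.4) never holds. □

## 7. The size of the neighbourhood

The constants in Theorem 4.2 depend on the smallest positive gaps and distances at $x^*$. Some dependence on the problem beyond its growth and smoothness constants is unavoidable.

**Proposition 7.1.** *Suppose that a 3-CNF formula has exactly one satisfying assignment $\xi\in\{-1,1\}^s$, and let $\varepsilon\in(0,1]$ be rational. One can write down in polynomial time a diagonal matrix $A(x)$, whose entries are polynomials of degree at most two with coefficients bounded by 6, such that $g=\sigma_1\circ A$ satisfies*

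$$g(x)\ge g(\varepsilon\xi)+\frac{\|x-\varepsilon\xi\|^2}{10s}\quad\text{for all } x.$$

**Proof.** For each clause, let $c(z)$ be the sum of its three literals, written as $\pm z_i$. Let $P(z)$ be the maximum of the polynomials $0$, $\pm(z_i^2-1)$ and $-1-c(z)$, over all $i$ and all clauses. Then $P(\xi)=0$.

If $P(z)<1/2$, each $|z_i|$ is within $P(z)$ of $1$. A clause violated by the signs of $z$ would give $P(z)\ge2-3P(z)$, which is impossible. So the signs of $z$ are those of $\xi$, and $\|z-\xi\|^2\le sP(z)$. If $P(z)\ge1/2$, then

$$(z_i-\xi_i)^2\le2z_i^2+2\le2P(z)+4\le10P(z).$$

In both cases $P(z)\ge\|z-\xi\|^2/(10s)$.

Give $A(x)$ one diagonal entry $5+\varepsilon^2p(x/\varepsilon)$ for each polynomial $p$ in the maximum. At $\varepsilon\xi$ these entries lie in $[1,5]$, so $g(\varepsilon\xi)=5$. Everywhere $g(x)\ge5+\varepsilon^2P(x/\varepsilon)$, and the result follows. □

Here the origin is at distance $\varepsilon\sqrt s$ from the minimizer, and any point closer than $\varepsilon$ to the minimizer reveals $\xi$. Suppose that a polynomial time step $x\mapsto x^+$ satisfied $\|x^+-x^*\|\le K\|x-x^*\|^\gamma$ whenever $\|x-x^*\|\le1/K$, for a fixed $\gamma>1$. If $\log K$ were bounded by a polynomial in the dimensions, the derivative bounds and $1/\alpha$, then one step would find $\xi$, for an $\varepsilon$ with polynomially many digits. By the theorem of Valiant and Vazirani [23], finding unique satisfying assignments in polynomial time implies NP = RP.

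Thus quadratic growth alone gives quadratic convergence with polynomial work per step, but it does not by itself determine how soon that convergence begins.

## References

[1] M. Anitescu: Degenerate nonlinear programming with a quadratic growth condition, SIAM Journal on Optimization 10 (2000) 1116–1135.

[2] M. Anitescu: A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, SIAM Journal on Optimization 12 (2002) 949–978.

[3] C. Bao, C. Ding, F. Feng and J. Li: Stratification for nonlinear semidefinite programming, arXiv:2601.08362, 2026.

[4] J. M. Boardman: Singularities of differentiable maps, Publications Mathématiques de l'IHÉS 33 (1967) 21–57.

[5] J. F. Bonnans and A. Shapiro: Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[6] Z. X. Chan and D. Sun: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming, SIAM Journal on Optimization 19 (2008) 370–396.

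[7] N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan: Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative, SIAM Journal on Optimization 31 (2021) 545–568.

[8] F. H. Clarke: Optimization and Nonsmooth Analysis, John Wiley, New York, 1983.

[9] D. Drusvyatskiy and A. S. Lewis: Error bounds, quadratic growth, and linear convergence of proximal methods, Mathematics of Operations Research 43 (2018) 919–948.

[10] F. Facchinei, A. Fischer and C. Kanzow: On the accurate identification of active constraints, SIAM Journal on Optimization 9 (1998) 14–32.

[11] F. Feng, C. Ding and X. Li: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, Mathematical Programming (2025).

[12] M. Giusti and J.-C. Yakoubsohn: Approximation numérique de racines isolées multiples de systèmes analytiques, Annales Henri Lebesgue 3 (2020) 901–957.

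[13] J. D. Hauenstein and C. W. Wampler: Isosingular sets and deflation, Foundations of Computational Mathematics 13 (2013) 371–403.

[14] A. F. Izmailov and M. V. Solodov: Newton-type methods for optimization problems without constraint qualifications, SIAM Journal on Optimization 15 (2004) 210–228.

[15] T. Kato: Perturbation Theory for Linear Operators, 2nd Edition, Springer, Berlin, 1976.

[16] A. Leykin, J. Verschelde and A. Zhao: Newton's method with deflation for isolated singularities of polynomial systems, Theoretical Computer Science 359 (2006) 111–122.

[17] T. Ojika, S. Watanabe and T. Mitsui: Deflation algorithm for the multiple roots of a system of nonlinear equations, Journal of Mathematical Analysis and Applications 96 (1983) 463–479.

[18] F. Oustry: A second-order bundle method to minimize the maximum eigenvalue function, Mathematical Programming 89 (2000) 1–33.

[19] M. L. Overton: On minimizing the maximum eigenvalue of a symmetric matrix, SIAM Journal on Matrix Analysis and Applications 9 (1988) 256–268.

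[20] M. L. Overton and R. S. Womersley: Second derivatives for optimizing eigenvalues of symmetric matrices, SIAM Journal on Matrix Analysis and Applications 16 (1995) 697–718.

[21] L. Qi and R. S. Womersley: On extreme singular values of matrix valued functions, Journal of Convex Analysis 3 (1996) 153–166.

[22] A. Shapiro and M. K. H. Fan: On eigenvalue optimization, SIAM Journal on Optimization 5 (1995) 552–569.

[23] L. G. Valiant and V. V. Vazirani: NP is as easy as detecting unique solutions, Theoretical Computer Science 47 (1986) 85–93.

[24] S. J. Wright: An algorithm for degenerate nonlinear programming with rapid local convergence, SIAM Journal on Optimization 15 (2005) 673–696.
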